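\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newcommand{\re}{{\mathbb R}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\cs}{{\rm co}_s\,}
\newcommand{\eop}{{\hfill $\Box$}\medskip}
\newcommand{\sect}[1]{\bigskip\begin{center}\large{\textbf{#1}}\end{center}\bigskip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}

\title{Short periodic laws and the minimal dwell time\\ of a linear switching system}
\author{Claude}
\date{Autonomous unpublished manuscript}

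\begin{document}

\maketitle

\begin{abstract}
We consider linear switching systems in~$\re^d$ with a compact set of regimes whose
eigenvalues have real parts at most~$-\alpha<0$. How accurately do periodic switching laws
determine the minimal dwell time that guarantees stability? We prove that the laws with at
most~$d$ switching intervals in the period determine it up to an additive error~$c_d/\alpha$,
whatever the number, the norms, and the eigenvectors of the regimes. With~$d-1$ intervals the
error is unbounded. The constant~$c_d$ is not explicit, but with~$d(d+1)/2$ or more intervals
the worst-case error is~$(2+o(1))\,d/\alpha$ as~$d\to\infty$. If all periodic laws are used,
the error does not exceed the supremum of the cut tail points of the regimes, and this is sharp
among compact control sets. For two regimes with nonresonant spectra, two intervals give an
error bounded in terms of the spectra alone. For finite control sets, the matrix inequalities of
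Geromel and Colaneri also have the worst-case error~$(2+o(1))\,d/\alpha$, and no algorithm that
reads the matrices with finite precision can improve the leading term.
\end{abstract}

\sect{1. Introduction}

A compact set~$\cA$ of real $d\times d$ matrices defines a {\em linear switching system}
$\dot\bx(t)=A(t)\bx(t)$, $t\ge0$, where the {\em switching law}~$A(\cdot)$ is a piecewise
constant function with values in~$\cA$. The set~$\cA$ is the {\em control set}, its elements are
{\em regimes}, and the maximal intervals on which the law is constant are
{\em switching intervals}. Two assumptions are in force throughout the paper.
\smallskip

\noindent\textbf{Assumption 1.} Each regime is Hurwitz, i.e., its {\em stability margin}
$\alpha(A)=-\max_j{\rm Re}\,\lambda_j(A)$ is positive. We write
$\alpha(\cA)=\min_{A\in\cA}\alpha(A)$.
\smallskip

\noindent\textbf{Assumption 2.} Each switching interval of a regime~$A$ has length at
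least~$m(A)$. Here~$m$ is a positive continuous function on~$\cA$, called a {\em dwell time}.
\smallskip

The system is {\em stable with the dwell time~$m$} if the trajectories of all such laws tend to
zero. This is the case for every sufficiently large constant~$m$, see~\cite{Mo}. The
infimum~$\tau_*$ of those constants is the {\em minimal dwell time}, and finding it is one of the
basic problems of the theory. It is not controlled by the eigenvalues: with fixed spectra it can
be arbitrarily large.

Upper bounds for~$\tau_*$ come from Lyapunov functions. The standard one is given by the linear
matrix inequalities of Geromel and Colaneri~\cite{GC}. Polynomial and polytope
functions~\cite{CCGMS, CGPS} do better at the price of growing complexity, and there are explicit
bounds involving the eigenvectors~\cite{Ka, TA}. Lower bounds come from periodic laws. A law with
$k$ switching intervals in the period is stable if and only if the product
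\begin{equation}\label{eq.prod}
\Pi\ =\ e^{t_kA_k}\cdots e^{t_1A_1},\qquad A_i\in\cA,\quad t_i\ge m(A_i),
\end{equation}
has spectral radius~$\rho(\Pi)<1$. For $1\le n\le\infty$, let~$\tau_n$ be the infimum of the
constants~$m>0$ for which this holds for all products~(\ref{eq.prod}) with~$k\le n$. Then
$\tau_1\le\tau_2\le\dots\le\tau_\infty\le\tau_*$. In general, periodic laws do not decide
stability; see~\cite{BM} for systems without dwell time. We know of no published estimate for the
error of the bounds~$\tau_n$, or of the bound from~\cite{GC}, that is independent of the
eigenvectors.

Kamalov and Protasov~\cite{KP, PK} associated with a Hurwitz matrix~$A$ its {\em cut tail
point}~$T_{cut}(A)$, which depends on the minimal polynomial only. They showed that the switching
intervals longer than~$m(A)+T_{cut}(A)$ can be ignored in the stability problem. This bounds the
length of the intervals, but their number remains infinite. In this paper we show that the number
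can be bounded as well, at the cost of an additive error in the dwell time. With
$\alpha=\alpha(\cA)$ and $D=d(d+1)/2$, the first fundamental theorem gives
\begin{equation}\label{eq.main}
\tau_*\ \le\ \tau_d+\frac{c_d}{\alpha}\,,\qquad
\tau_*\ \le\ \tau_D+\frac{\theta_d}{\alpha}\,,\qquad
\tau_*\ \le\ \tau_\infty+\sup_{A\in\cA}T_{cut}(A)\,.
\end{equation}
The constants depend only on~$d$. The first one is obtained by compactness, while
$\theta_d=2d+o(d)$ is explicit. The first inequality fails with any constant if~$\tau_d$ is
replaced by~$\tau_{d-1}$. The second fundamental theorem shows that, in the class of compact
control sets, neither the leading term~$2d$ nor the term~$T_{cut}$ can be reduced.

Then we draw two further conclusions. For two regimes with nonresonant spectra, the
difference~$\tau_*-\tau_2$ is bounded in terms of the spectra, in any dimension (Section~5). For
finite control sets, the error of the Geromel--Colaneri bound is at most~$\theta_d/\alpha$, and
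this is asymptotically the best possible among all finite precision algorithms. Moreover, the cut
tail point is exactly the worst-case accuracy with which such algorithms can locate~$\tau_*$
(Section~6).

The proofs rely on estimates of the joint spectral radius that go back to Berger and
Wang~\cite{BW}, Bochi~\cite{Bo}, and Ando and Shih~\cite{AS}. Estimates by short products or by
ellipsoids lose a constant factor. The usual inequality $\|e^{tA}\|\le Ce^{-\alpha' t}$,
$\alpha'<\alpha$, does not turn this factor into a uniform increment of the dwell time,
because~$C$ depends on the eigenvectors. The convex hull of the trajectory does, and we begin with
this fact.

\sect{2. Beyond the cut tail point}

Unless stated otherwise, vectors have the Euclidean norm~$|\cdot|$ and matrices have the
corresponding operator norm~$\|\cdot\|$. The norms $\|p\|_\infty$ and $\|p\|_2$ of a function are
taken on~$\re_+$. We write $\cs M={\rm co}\,(M\cup-M)$. The following consequence of Cramer's rule
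is used twice. If a compact set spans a finite-dimensional space, then in a basis of
{\em maximal volume} chosen from this set all its elements have coordinates of modulus at most one.

For a Hurwitz matrix~$A$, let~$\cP_A$ be the space of the functions $p(t)=\ell(e^{tA})$,
where~$\ell$ is a real linear functional on matrices. This is the space of real solutions of the
scalar linear ODE whose characteristic polynomial is the minimal polynomial of~$A$. It is
invariant under shifts and differentiation.

\begin{defi}
The {\em contraction function} of~$A$ is
$$
\gamma_A(t)\ =\ \max\,\bigl\{\,p(t)\ \bigm|\ p\in\cP_A,\ \|p\|_\infty\le1\,\bigr\},\qquad t\ge0 .
$$
\end{defi}

This function is continuous and tends to zero. By the shift invariance, it does not increase
and~$\gamma_A(0)=1$. Hence the set where~$\gamma_A=1$ is a segment~$[0,T_{cut}(A)]$.
By~\cite[Theorem~2]{KP}, its right end is the minimal cut tail point, and we take this as the
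definition. In particular, for every~$p\in\cP_A$, the maximum of~$|p|$ is attained
on~$[0,T_{cut}(A)]$.

\begin{lemma}\label{l.hull}
There is a set $\Sigma(A)\subset[0,T_{cut}(A)]$ of at most~$d$ points, depending only on the
minimal polynomial of~$A$, such that for all~$t\ge0$,
$$
e^{tA}\ \in\ \gamma_A(t)\ \cs\bigl\{e^{sA}\bigm|0\le s\le T_{cut}(A)\bigr\}
\ \subset\ d\,\gamma_A(t)\ \cs\bigl\{e^{sA}\bigm|s\in\Sigma(A)\bigr\}.
$$
\end{lemma}
{\tt Proof.} For every functional~$\ell$, we have
$\ell(e^{tA})\le\gamma_A(t)\max_{0\le s\le T_{cut}}|\ell(e^{sA})|$. The first inclusion follows by
the separation theorem. The matrices~$e^{sA}$ lie in the algebra~$\re[A]$, which has dimension at
most~$d$ and is determined by the minimal polynomial. A basis of maximal volume among~$e^{sA}$,
$0\le s\le T_{cut}$, gives the second inclusion.
\eop

Next we estimate~$\gamma_A$ uniformly over all spectra with a given margin. Spectral bounds by
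Blaschke products are a known tool; see~\cite{SRW} for discrete time. For~$L>0$, put
$$
\theta(d,L)\ =\ 2d+2d^{1/3}L^{2/3}+2L,\qquad
\theta_d\ =\ \theta\bigl(d,\ln(3d^5)\bigr)\ =\ 2d+O\bigl(d^{1/3}\ln^{2/3}d\bigr).
$$

\begin{prop}\label{p.decay}
Let the eigenvalues of a $d\times d$ matrix~$A$ have real parts at most~$-\alpha<0$. Then for
every~$p\in\cP_A$, $L>0$, and $t\ge\theta(d,L)/\alpha$, we have
\begin{equation}\label{eq.L2}
p(t)^2\ \le\ \tfrac12\,e^{-2L}\,\alpha\|p\|_2^2\,,\qquad
\alpha\|p\|_2^2\ \le\ 4d\,\|p\|_\infty^2\,.
\end{equation}
Consequently, $\gamma_A(t)\le\sqrt{2d}\;e^{-L}$.
\end{prop}
{\tt Proof.} After rescaling the time, $\alpha=1$. Let $\lambda_1,\dots,\lambda_d$ be the
eigenvalues with multiplicities and $a_j=-{\rm Re}\,\lambda_j\ge1$. The space~$\cE$ of complex
solutions of $\prod_j(\frac{d}{dt}-\lambda_j)\,p=0$ contains~$\cP_A$. It has the
Takenaka--Malmquist basis $\phi_1,\dots,\phi_d$, orthonormal in~$L_2(\re_+)$, with the Laplace
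transforms
$$
\widehat\phi_j(z)\ =\ \frac{\sqrt{2a_j}}{z-\lambda_j}\ \prod_{i<j}\frac{z+\bar\lambda_i}{z-\lambda_i}\ .
$$
The function $K(t)=\sum_j|\phi_j(t)|^2$ is the maximum of~$|p(t)|^2$ over $p\in\cE$,
$\|p\|_2\le1$. A left shift preserves~$\cE$ and does not increase the norm, so~$K$ does not
increase.

Take $\sigma\in(0,\frac12]$ and put $\kappa=\frac{1+\sigma}{1-\sigma}$. On the line
${\rm Re}\,z=-\sigma$, the $i$th factor of the product has modulus at most
$\frac{a_i+\sigma}{a_i-\sigma}\le\kappa$. By the Plancherel formula,
$$
\int_0^\infty e^{2\sigma s}|\phi_j(s)|^2\,ds\ \le\ \kappa^{2(j-1)}\frac{a_j}{a_j-\sigma}
\ \le\ \frac{\kappa^{2(j-1)}}{1-\sigma}\ .
$$
We sum over~$j$ and use the equality $\kappa^2-1=4\sigma/(1-\sigma)^2$ and the monotonicity
of~$K$:
$$
K(t)\,\frac{e^{2\sigma t}-1}{2\sigma}\ \le\ \int_0^\infty e^{2\sigma s}K(s)\,ds\ \le\
\frac{\kappa^{2d}-1}{4\sigma}\ .
$$
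Therefore,
\begin{equation}\label{eq.K}
K(t)\ \le\ \tfrac12\,\kappa^{2d}e^{-2\sigma t}\qquad\mbox{whenever}\quad\kappa^d\le e^{\sigma t}.
\end{equation}
Since $\ln\kappa\le2\sigma+\sigma^3$, we have $\kappa^de^{-\sigma t}\le e^{-L}$ for
$t\ge2d+d\sigma^2+L/\sigma$. For $\sigma=\min\{\frac12,(L/d)^{1/3}\}$, the last expression does
not exceed~$\theta(d,L)$. This proves the first inequality in~(\ref{eq.L2}).

For $\sigma=\frac12$, estimate~(\ref{eq.K}) gives
$\int_{3d}^\infty K\,dt\le\frac12(9e^{-3})^d<\frac14$. Hence
$\|p\|_2^2\le3d\,\|p\|_\infty^2+\frac14\|p\|_2^2$, which is the second inequality.
\eop

Let~$J_k$ be the Jordan block of size~$k$ with the eigenvalue~$-1$. It shows that the leading
term~$2d$ is correct. This is a classical fact on the Laguerre weight, whose
Mhaskar--Rakhmanov--Saff number for the degree~$k-1$ is~$2(k-1)$, see~\cite{ST}. We give a short
direct proof.

\begin{prop}\label{p.jordan}
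$T_{cut}(J_k)=(2+o(1))\,k\ $ as $k\to\infty$.
\end{prop}
{\tt Proof.} Put $T=T_{cut}(J_k)$. By Proposition~\ref{p.decay}, $T\le\theta_k$. The Laguerre
functions $l_j(t)=e^{-t}L_j(2t)$ have the following properties~\cite{Sz}: $\ |l_j|\le1$ on~$\re_+$,
$\ 2\int_0^\infty l_il_j\,dt=\delta_{ij}$, and
$$
2t\,l_j\ =\ -(j+1)\,l_{j+1}+(2j+1)\,l_j-j\,l_{j-1}.
$$
For large~$k$, take $r=\lfloor\sqrt k\rfloor$ and $j=k-r-2$. The functions $t^rl_j$ and
$t^{r+1}l_j$ belong to~$\cP_{J_k}$. Their moduli attain the maxima on~$[0,T]$, so they are bounded
by~$T^r$ and~$T^{r+1}$. Using the first bound for~$t\le T$ and the second one for~$t>T$, we get
$\int_0^\infty t^{2r}l_j^2\,dt\le2T^{2r+1}$.

On the other hand, $2\int_0^\infty(2t)^{2r}l_j^2\,dt$ is the $j$th diagonal entry of the $2r$th
power of the tridiagonal matrix of the recurrence. It is a sum over closed walks of length~$2r$.
Each walk has an even number of off-diagonal steps, so its contribution is positive. Along these
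walks the off-diagonal entries have moduli at least~$j-r$, and the diagonal entries are at
least~$2(j-r)$. The constant term of $(z+2+z^{-1})^{2r}$ is $\binom{4r}{2r}\ge4^{2r}/(4r+1)$.
Hence the sum is at least $(4(j-r))^{2r}/(4r+1)$, and
$$
T^{2r+1}\ \ge\ \frac{(2(j-r))^{2r}}{16r+4}\ .
$$
Taking the root we obtain $T\ge(2-o(1))\,k$.
\eop

\sect{3. The first fundamental theorem}

For a bounded set of matrices~$\cS$, let~$\cS^k$ be the set of products of~$k$ of its elements.
The joint spectral radius and its lower bounds are
$$
\hat\rho(\cS)\ =\ \lim_{k\to\infty}\ \sup_{\Pi\in\cS^k}\|\Pi\|^{1/k},\qquad
r_n(\cS)\ =\ \max_{k\le n}\ \sup_{\Pi\in\cS^k}\rho(\Pi)^{1/k}.
$$
The limit equals the infimum over~$k$. It does not change if~$\cS$ is replaced by its closure or
by~$\cs\cS$. We need the following known results, for which see~\cite{BW, J}.
\smallskip

\noindent\textbf{Theorem A}. {\em Let~$\cS$ be a bounded set of real $d\times d$ matrices.

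{\rm a)} $\hat\rho(\cS)=\sup_nr_n(\cS)$.

{\rm b)} For every $\lambda>\hat\rho(\cS)$, there is a norm in~$\re^d$ in which all elements
of~$\cS$ have operator norms at most~$\lambda$. If~$\cS$ is irreducible, i.e., has no nontrivial
common invariant subspace, then this holds for~$\lambda=\hat\rho(\cS)$ as well.

{\rm c)} If the elements of~$\cS$ have a common block triangular form, then~$\hat\rho(\cS)$ is the
largest joint spectral radius of the diagonal blocks.}
\smallskip

With a dwell time~$m$ we associate the set
$$
\cS_m\ =\ \bigl\{\,e^{tA}\ \bigm|\ A\in\cA,\ t\ge m(A)\,\bigr\}\ \cup\ \{0\}.
$$
It is compact, because~$m$ is continuous and $e^{tA}\to0$ uniformly on~$\cA$. Adjacent factors
with the same regime merge into one admissible interval, so every nonzero product of elements
of~$\cS_m$ corresponds to an admissible law. The next lemma is standard.

\begin{lemma}\label{l.jsr}
The system is stable with the dwell time~$m$ if and only if $\hat\rho(\cS_m)<1$.
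\end{lemma}
{\tt Proof.} Let $\hat\rho(\cS_m)<1$. A law with finitely many switches is stable by Assumption~1.
For any other law, the states at the switching points tend to zero, and the matrices~$e^{tA}$
acting between those points are uniformly bounded. Conversely, if the system is stable, then
$M_k\cdots M_1\to0$ for every sequence in~$\cS_m$. By the compactness of the space of sequences,
there is~$n$ such that every sequence has an initial product of length at most~$n$ and of norm less
than~$\frac12$. Hence $\hat\rho(\cS_m)\le2^{-1/n}$.
\eop

Bochi~\cite{Bo} proved that $\hat\rho\le C\,r_n$ for some~$C$ and~$n$ depending only on~$d$.
Breuillard~\cite{Br} obtained this with $n=O(d^3)$ and with a polynomial constant. We need two
versions with shorter products. The first one combines Bochi's compactness argument with a theorem
on nilpotent products conjectured by Shestakov and proved by Ufnarovskij~\cite{U} and Chekanu; we
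reproduce the lexicographic argument behind it. The second one uses the well-known lifting to
symmetric matrices~\cite{BN}.

\begin{prop}\label{p.short}
There is a constant~$C_d\ge1$ such that every bounded set~$\cS$ of real $d\times d$ matrices
satisfies
$$
\hat\rho(\cS)\ \le\ C_d\,r_d(\cS)\qquad\mbox{and}\qquad
\hat\rho(\cS)\ \le\ 2d^3\,r_D(\cS),\quad D=\frac{d(d+1)}2\ .
$$
\end{prop}
{\tt Proof.} We may assume that~$\cS$ is compact and~$\cS\ne\{0\}$. Let $M_1,\dots,M_q\in\cS$,
$q\le d^2$, be a basis of maximal volume of its linear span.

{\em The first inequality.} We have $\hat\rho(\cS)\le d^2\hat\rho(\{M_1,\dots,M_q\})$, so it is
enough to consider tuples of~$d^2$ matrices. If no constant works for them, there is a sequence of
tuples with $\hat\rho=1$ and $r_d\to0$. By Theorem~A\,b) and John's ellipsoid theorem, after a
change of basis all their elements have norms at most~$2\sqrt d$. A subsequence converges to a
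tuple~$(N_i)$. This tuple has products of every length with norm at least one, and all its products
of length at most~$d$ are nilpotent. Let us show that this is impossible.

Say that an infinite word $i_1i_2\ldots$ {\em preserves} a vector~$\bx$ if
$N_{i_k}\cdots N_{i_1}\bx\ne0$ for all~$k$. By K\"onig's lemma, some word has only nonzero initial
products. Their kernels form an increasing chain of proper subspaces, so this word preserves some
vector~$\bx_0$. If a vector~$\bx$ is preserved by some word, then such words form a closed set, and
we denote by~$w(\bx)$ the lexicographically largest of them.

Vectors with pairwise different words~$w(\cdot)$ are linearly independent. Indeed, among the
vectors that occur in a nontrivial relation, take the one with the largest word. A sufficiently
long initial product of this word annihilates all the other vectors but not the chosen one, which
contradicts the relation.

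Let $w(\bx_0)=i_1i_2\ldots$ and $\bx_k=N_{i_k}\cdots N_{i_1}\bx_0$. By the maximality,
$w(\bx_k)=i_{k+1}i_{k+2}\ldots$ The vectors $\bx_0,\dots,\bx_d$ are dependent, so
$w(\bx_j)=w(\bx_k)$ for some $0\le j<k\le d$. Thus~$\bx_j$ is preserved by a periodic word with
period~$k-j\le d$. The product over this period is not nilpotent, a contradiction.

{\em The second inequality.} Consider the operator $\Phi(X)=\sum_iM_iXM_i^T$ on the
$D$-dimensional space of symmetric matrices. Let~$M_w$ run over the~$q^k$ products of length~$k$ of
the matrices~$M_i$. For every $\Pi\in\cS^k$,
$$
\|\Pi\|^2\ \le\ \Bigl(\sum_w\|M_w\|\Bigr)^2\ \le\ q^k\sum_w{\rm tr}\,(M_wM_w^T)\ =\
q^k\,{\rm tr}\,\bigl(\Phi^k(I)\bigr).
$$
Hence $\hat\rho(\cS)^2\le q\,\rho(\Phi)$. The eigenvalues of the operator $X\mapsto M_wXM_w^T$ are
pairwise products of the eigenvalues of~$M_w$. Put $r=r_D(\cS)$ and $R=Dqr^2$. For $k\le D$, the
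trace of the operator~$\Phi^k$ has modulus at most $Dq^kr^{2k}\le R^k$. By Newton's identities and
induction, the $k$th elementary symmetric function of the eigenvalues of~$\Phi$ has modulus at
most~$R^k$. Therefore $\rho(\Phi)\le2R$, and $\hat\rho(\cS)^2\le2Dq^2r^2\le2d^6r^2$.
\eop

Now we can state the main result. It holds for mode-dependent dwell times, and the increment for
each regime depends on that regime only.

\begin{theorem}\label{th.main}
Let~$\cA$ be a compact set of Hurwitz $d\times d$ matrices and let $m,m'$ be dwell times. Suppose
that $\rho(\Pi)\le1$ for all products~(\ref{eq.prod}) with at most~$n$ factors. Then the system is
stable with the dwell time~$m'$ in each of the following cases:
\smallskip

{\rm 1)} $n=d$ and $m'(A)\ge m(A)+c_d/\alpha(A)$ for all $A\in\cA$, where
$c_d=\theta\bigl(d,\ln(2d^2C_d)\bigr)$;

{\rm 2)} $n=D$ and $m'(A)\ge m(A)+\theta_d/\alpha(A)$ for all $A\in\cA$;

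{\rm 3)} $n=\infty$ and $m'(A)>m(A)+T_{cut}(A)$ for all $A\in\cA$.
\smallskip

\noindent In the first two cases it suffices to check the products with
$t_i\in m(A_i)+\Sigma(A_i)$.
\end{theorem}
{\tt Proof.} Put $\cS'=\{e^{(m(A)+s)A}\mid A\in\cA,\ s\in\Sigma(A)\}$ and
$\bar\gamma=\sup_{A\in\cA}\gamma_A\bigl(m'(A)-m(A)\bigr)$. For $t\ge m'(A)$, we write
$e^{tA}=e^{m(A)A}\,e^{(t-m(A))A}$ and apply Lemma~\ref{l.hull} to the second factor. This gives
$\cS_{m'}\subset d\,\bar\gamma\ \cs\cS'$, and hence
$$
\hat\rho(\cS_{m'})\ \le\ d\,\bar\gamma\,\hat\rho(\cS').
$$
In case 1), Proposition~\ref{p.short} gives $\hat\rho(\cS')\le C_d$, and
Proposition~\ref{p.decay} gives $\bar\gamma\le\sqrt{2d}/(2d^2C_d)$. In case 2), they give
$\hat\rho(\cS')\le2d^3$ and $\bar\gamma\le\sqrt{2d}/(3d^5)$. In both cases
$\hat\rho(\cS_{m'})<1$, and Lemma~\ref{l.jsr} applies.

In case 3), we have $\hat\rho(\cS_m)\le1$ by Theorem~A\,a). Bring~$\cS_m$ to a block triangular
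form with irreducible diagonal blocks and fix one block. By Theorem~A\,b), there is a norm in which
this block of every element of~$\cS_m$ has norm at most one. By the first inclusion of
Lemma~\ref{l.hull}, for $t\ge m'(A)$, the block of~$e^{tA}$ has norm at most
$\gamma_A(t-m(A))<1$. Since~$\cS_{m'}$ is compact, the maximum of these norms is less than one.
By Theorem~A\,c), $\hat\rho(\cS_{m'})<1$.
\eop

Taking constant dwell times $m>\tau_n$, we obtain

\begin{cor}\label{c.main}
The three inequalities~(\ref{eq.main}) hold for every compact set of Hurwitz matrices.
\end{cor}

Thus, for a finite control set, a finite list of spectral radii gives one of two answers. Either it
exhibits an unstable periodic law with the dwell time~$m$, or it proves the stability of all laws
with the dwell time~$m'$. The lengths used in this list depend only on~$m$ and on the minimal
polynomials.

\sect{4. The second fundamental theorem}

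We are going to show that the increments in Theorem~\ref{th.main} are necessary. All the lower
bounds for them come from one matrix whose exponential becomes a contraction and then, after a
delay close to~$T_{cut}$, touches the level one again. Note that $T_{cut}(H)>0$ if~$H$ is not a
multiple of the identity, since then some nonzero $p\in\cP_H$ vanishes at zero.

\begin{prop}\label{p.touch}
Let~$H$ be a Hurwitz $k\times k$ matrix with a real spectrum that is not a multiple of the
identity. Let $T=T_{cut}(H)$ and $0<\varepsilon<T$. Then there are numbers $\beta>\|H\|$, $\,b>a>0$,
and a matrix~$A$ similar to $H\oplus(-\beta I_2)$ such that
\smallskip

{\rm 1)} $T_{cut}(A)<T+\varepsilon$ and $\,b-a>T-\varepsilon$;

{\rm 2)} $\|e^{tA}\|<1$ for all $t\ge a$, $\,t\ne b$;

{\rm 3)} the largest singular value of~$e^{bA}$ is simple and equal to one.
\end{prop}
{\tt Proof.} {\em The choice of~$\beta$.} The space~$\cP_A$ consists of the functions
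$f(t)=p(t)+ce^{-\beta t}$, $p\in\cP_H$. Let $\|f\|_\infty\le1$, $\delta=\varepsilon/2$, and
$M=\sup_{t\ge\delta}|p(t)|$. Then $M\le1+|c|e^{-\beta\delta}$. By the equivalence of norms
in~$\cP_H$, we also have $|c|\le1+|p(0)|\le1+CM$, where~$C$ depends only on~$H$ and~$\delta$.
Hence, as $\beta\to\infty$, the coefficient~$c$ stays bounded and $M\le1+o(1)$, uniformly in~$f$.
It follows that $f(T+\varepsilon)\le\gamma_H(T+\delta)+o(1)$. Since $\gamma_H(T+\delta)<1$, we can
fix $\beta>\|H\|$ for which $T_{cut}(A)<T+\varepsilon$.
\smallskip

{\em The choice of a function.} Let $\nu=\dim\cP_H\ge2$. The spectrum is real, so a nonzero element
of~$\cP_H$ has at most~$\nu-1$ real zeros, and interpolation at~$\nu$ points is always possible.
Take $p_0\in\cP_H$ with $\|p_0\|_\infty=p_0(T)=1$. The positive maximum points of~$|p_0|$ are zeros
of~$p_0'$, so there are at most~$\nu$ maximum points in all. Let $q\in\cP_H$ be equal to one at~$T$
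and to zero at the other ones. For a small $\eta>0$, all maximum points of $|p_0+\eta q|$ lie
in~$(T-\varepsilon,+\infty)$. The functions with this property form an open subset of~$\cP_H$.

For almost every $p\in\cP_H$, the maximum point of~$|p|$ is unique. Indeed, the norm
$\|\cdot\|_\infty$ is differentiable almost everywhere, and at a point of differentiability two
maximum points $t\ne t'$ would give $e^{tH}=\pm e^{t'H}$. Furthermore, almost every~$p$ has no
point where $p'=p''=0$, because the exceptional functions are shifts of the elements of a subspace
of codimension two. Thus, there are $p\in\cP_H$ and $u_0>T-\varepsilon$ such that
$$
p(u_0)=1,\qquad p''(u_0)<0,\qquad|p(u)|<1\quad\mbox{for}\ \ u\ge0,\ u\ne u_0 .
$$
Choose $\bx\in\re^k$ whose minimal annihilating polynomial is that of~$H$. Then
$p(u)=\by^Te^{uH}\bx$ for some $\by\in\re^k$.
\smallskip

{\em The matrix.} Let $s>0$ and $\mu\in[\frac12,2]$. Define linear maps
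$X:\re^k\to\re\oplus\re^k\oplus\re$ and $Y:\re\oplus\re^k\oplus\re\to\re^k$ by
$$
X\bz\ =\ \bigl(0,\ \bz,\ \by^Te^{-sH}\bz\bigr),\qquad
Y(\xi,\bz,\zeta)\ =\ \bz+\mu\,\xi\,e^{-sH}\bx .
$$
Since $YX=I$, the matrix $A=XHY-\beta(I-XY)$ is similar to $H\oplus(-\beta I_2)$, and
$$
e^{(2s+u)A}\ =\
\left(\begin{array}{ccc}
0&0&0\\
\mu\,e^{(s+u)H}\bx&e^{(2s+u)H}&0\\
\mu\,p(u)&\by^Te^{(s+u)H}&0
\end{array}\right)\ +\ e^{-\beta(2s+u)}(I-XY).
$$
We have $\|XY\|=O(e^{2s\|H\|})$ and $\beta>\|H\|$. Hence, as $s\to\infty$, this matrix tends to
$\mu\,p(u)E$, where~$E$ is the matrix unit in the lower left corner. The convergence is uniform in
$u\ge0$ and in~$\mu$, together with two derivatives in~$u$.

Near a matrix of rank one, the largest singular value is simple and depends smoothly on the matrix.
Fix a small segment in $(T-\varepsilon,+\infty)$ centered at~$u_0$ on which $p>0$ and $p''<0$. For
large~$s$ and all~$\mu$, the function $u\mapsto\|e^{(2s+u)A}\|$ is strictly concave on this segment
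and attains its maximum over~$\re_+$ only there. So the maximum point~$u_1$ is unique, and the
largest singular value at this point is simple. The maximum is continuous in~$\mu$, is less than
one for $\mu=\frac12$, and is greater than one for~$\mu=2$. Choose~$\mu$ for which it equals one
and put $a=2s$, $\,b=2s+u_1$.
\eop

\begin{theorem}\label{th.sharp}
Let $H$, $T$, $\varepsilon$ be as in Proposition~\ref{p.touch} and let $1\le n\le\infty$. There is
a system in~$\re^{k+2}$ all of whose regimes have the stability margin~$\alpha(H)$ and the same cut
tail point, less than~$T+\varepsilon$, and for which
$$
\tau_*-\tau_n\ >\ T-\varepsilon .
$$
Its control set is finite if $n<\infty$ and is a closed curve if $n=\infty$.
\end{theorem}
{\tt Proof.} Take $A,a,b$ from Proposition~\ref{p.touch}. Up to sign, there is a unique unit
vector~$\bv$ whose image $\bv'=e^{bA}\bv$ has length one. Since~$A$ is Hurwitz, $\bv'\ne\pm\bv$.
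Choose an angle~$\omega$ so close to~$\pi$ that $\cos\omega<(\bv,\bv')$. If $n=\infty$, we take
$\omega/\pi$ irrational. If $n<\infty$, we take $\omega=2\pi j/(2j+1)$ with $2j+1>n$. In both cases
$l\omega\notin2\pi{\mathbb Z}$ for all positive integers~$l\le n$.

Define $r\in(0,1)$ by $r^2(1-\cos\omega)=1-(\bv,\bv')$ and put
$$
\bv_\varphi\ =\ \bigl(r\cos\varphi,\ r\sin\varphi,\ \sqrt{1-r^2},\ 0,\dots,0\bigr).
$$
Then $(\bv_0,\bv_\omega)=(\bv,\bv')$, so in a suitable orthonormal basis $\bv=\bv_0$ and
$\bv'=\bv_\omega$. Let~$U_\varphi$ be the rotation by~$\varphi$ in the first two coordinates. The
control set consists of the matrices $A_\varphi=U_\varphi AU_{-\varphi}$, where~$\varphi$ runs over
the closure of~$\omega{\mathbb Z}$ in $\re/2\pi{\mathbb Z}$.

We have $e^{bA_\varphi}\bv_\varphi=\bv_{\varphi+\omega}$. So the law that uses the regimes
$A_0,A_\omega,A_{2\omega},\dots$, each for the time~$b$, has a trajectory that does not tend to
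zero. Hence $\tau_*\ge b$.

Consider a product~$\Pi$ of $l\le n$ factors $e^{t_iA_{\varphi_i}}$ with $t_i\ge a$. All the factors
have norms at most one. If $\rho(\Pi)\ge1$, then $\|\Pi^2\|=1$, and some unit vector keeps its
length under all the factors of~$\Pi^2$ in turn. Then every~$t_i$ equals~$b$, and this vector is
$\pm\bv_{\varphi_i}$ before the $i$th factor and $\pm\bv_{\varphi_i+\omega}$ after it. Since
$0<r<1$, it follows that $\varphi_{i+1}\equiv\varphi_i+\omega\pmod{2\pi}$ for all~$i$ modulo~$l$.
Thus $l\omega\in2\pi{\mathbb Z}$, a contradiction. Hence $\tau_n\le a$.
\eop

In particular, the last inequality in~(\ref{eq.main}) fails if~$T_{cut}$ is multiplied by any
number smaller than one. Let~$\Delta_n(d)$ be the supremum of $\alpha(\cA)\,(\tau_*-\tau_n)$ over
all compact sets of Hurwitz $d\times d$ matrices. We apply Theorem~\ref{th.sharp} to $H=J_{d-2}$
and combine it with Corollary~\ref{c.main}, Proposition~\ref{p.jordan}, and Example~\ref{ex.d}
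below.

\begin{cor}\label{c.sharp}
The value $\Delta_n(d)$ is finite if and only if $n\ge d$. For $d\ge4$ and $D\le n\le\infty$, we
have $\ T_{cut}(J_{d-2})\le\Delta_n(d)\le\theta_d$. Thus, $\Delta_n(d)=(2+o(1))\,d$ as $d\to\infty$,
uniformly in such~$n$.
\end{cor}

\begin{remark}
{\em Two questions are left open. We do not know whether $\Delta_d(d)$ grows linearly, since our
proof gives no estimate for~$C_d$. Also, the example for $n=\infty$ has infinitely many regimes, so
we do not claim that the last inequality in~(\ref{eq.main}) is sharp for finite control sets.}
\end{remark}

\sect{5. Systems with two regimes}

For two regimes, the simplest lower bound is~$\tau_2$, which involves only the products
$e^{tA}e^{sB}$. It turns out that for generic spectra this bound is enough in every dimension.

\begin{defi}
A spectrum $\lambda_1,\dots,\lambda_d$ is {\em nonresonant} if the sums
$\lambda_I=\sum_{i\in I}\lambda_i$ are different for different sets $I\subset\{1,\dots,d\}$ of the
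same cardinality.
\end{defi}

\begin{lemma}\label{l.minors}
For all~$n$ and~$C'$, there is~$C''>0$ with the following property. If all principal minors of a
complex $n\times n$ matrix~$Z$ have moduli at most~$C'$, then~$Z$ is diagonally similar to a matrix
whose entries have moduli at most~$C''$.
\end{lemma}
{\tt Proof.} Give the edge $i\to j$ the weight~$|z_{ij}|$ and let~$\nu(Z)$ be the largest geometric
mean of the weights along a simple cycle, loops included. We use the usual scaling by potentials.
For a positive $\nu\ge\nu(Z)$, let~$u_i$ be the largest product of the weights divided by~$\nu$
along a path starting at~$i$; the empty path gives one. Then $u_i^{-1}|z_{ij}|\,u_j\le\nu$. So it
remains to bound~$\nu(Z)$.

Suppose $\nu(Z_k)\to\infty$. After the scaling, the entries of $Z_k/\nu(Z_k)$ have moduli at most
one, and exactly one along some cycle. A subsequence converges to a matrix that has a cycle of
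nonzero entries, while all its principal minors vanish. But a shortest cycle of nonzero entries has
no chords, so the principal minor on its vertices is nonzero. This is a contradiction.
\eop

\begin{theorem}\label{th.two}
Let $\cA=\{A,B\}$, where $A$ and $B$ are Hurwitz matrices with nonresonant spectra. Then
$\tau_*\le\tau_2+C$, where~$C$ depends only on the two spectra.
\end{theorem}
{\tt Proof.} Both spectra are simple, so $A=V\Lambda V^{-1}$ and $B=WMW^{-1}$ with
$\Lambda={\rm diag}\,(\lambda_i)$ and $M={\rm diag}\,(\mu_j)$. Take $\tau>\tau_2$ and put
$F=e^{\tau\Lambda}V^{-1}W$, $\ G=e^{\tau M}W^{-1}V$. Then
\begin{equation}\label{eq.FG}
V^{-1}e^{(\tau+t)A}e^{(\tau+s)B}\,V\ =\ e^{t\Lambda}F\,e^{sM}G .
\end{equation}
For $t,s\ge0$, the eigenvalues of this matrix lie in the unit disc. Hence their $k$th elementary
symmetric function has modulus at most~$2^d$. By the Cauchy--Binet formula, it equals
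$$
\sum_{|I|=|J|=k}e^{\lambda_It+\mu_Js}\ \det F_{IJ}\ \det G_{JI}\,.
$$
By the nonresonance, these exponentials are linearly independent on the quadrant $t,s\ge0$.
Therefore, all the coefficients $\det F_{IJ}\det G_{JI}$ are bounded by a constant depending only
on the spectra. Up to sign, every nonzero principal minor of the matrix
$Z=\left(\begin{smallmatrix}0&F\\G&0\end{smallmatrix}\right)$ is one of these coefficients. A
diagonal similarity of~$Z$ amounts to rescaling the columns of~$V$ and~$W$. So, by
Lemma~\ref{l.minors}, we may assume that $\|F\|,\|G\|\le d\,C''$, where~$C''$ depends only on the
spectra.

Choose $C>0$ with $d\,C''e^{-\alpha(\cA)C}\le\frac12$. For $t,s\ge C$, the matrix~(\ref{eq.FG}) has
norm at most~$\frac14$. Since the two regimes alternate, the system is stable with the dwell
time~$\tau+C$.
\eop

The examples in Section~7 show that neither the restriction to two regimes nor the nonresonance
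can be omitted.

\sect{6. Computing the minimal dwell time}

In this section all control sets are finite. Geromel and Colaneri~\cite{GC} proved that the system
is stable with a constant dwell time~$\tau$ if there are positive definite matrices~$P_A$ such that
\begin{equation}\label{eq.lmi}
A^TP_A+P_AA\ \prec\ 0,\qquad e^{\tau A^T}P_B\,e^{\tau A}\ \prec\ P_A,\qquad A,B\in\cA,\quad B\ne A .
\end{equation}
This is a semidefinite feasibility problem. If it is feasible for some~$\tau$, then it is feasible
for all larger values. Let~$\tau_Q$ be the infimum of those values.

\begin{theorem}\label{th.lmi}
For every finite set of Hurwitz $d\times d$ matrices,
$$
\tau_*\ \le\ \tau_Q\ \le\ \tau_*+\theta_d/\alpha(\cA).
$$
For $d\ge4$, the supremum of $\alpha(\cA)\,(\tau_Q-\tau_*)$ over systems with two regimes is at
least~$T_{cut}(J_{d-2})$. Thus, the worst-case error of~$\tau_Q$ is $(2+o(1))\,d/\alpha(\cA)$.
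\end{theorem}
{\tt Proof.} Let $\alpha=\alpha(\cA)$, $\,\tau>\tau_*$, and $\tau'=\tau+\theta_d/\alpha$. By
Lemma~\ref{l.jsr} and Theorem~A\,b), the elements of~$\cS_\tau$ are contractions in some norm. As
in~\cite{AS}, we apply John's theorem and change the basis so that $\|e^{tA}\|\le\sqrt d$ for all
$A\in\cA$ and~$t\ge\tau$. Define~$P_A$ by
$$
\bx^TP_A\,\bx\ =\ V_A(\bx)\ =\ \alpha\int_0^\infty\bigl|e^{(\tau+t)A}\bx\bigr|^2\,dt .
$$
Then $A^TP_A+P_AA=-\alpha\,e^{\tau A^T}e^{\tau A}\prec0$. Each coordinate of $e^{(\tau+t)A}\bx$
belongs to~$\cP_A$ and is bounded by~$\sqrt d\,|\bx|$. We apply~(\ref{eq.L2}) to these coordinates
and sum up:
$$
\bigl|e^{\tau'A}\bx\bigr|^2\ \le\ \frac{V_A(\bx)}{18\,d^{10}}\,,\qquad
V_A(\bx)\ \le\ 4d^3|\bx|^2,\qquad A\in\cA .
$$
Hence $V_B(e^{\tau'A}\bx)\le\frac29\,V_A(\bx)$, and~(\ref{eq.lmi}) holds with~$\tau'$.

For the lower bound, take $A,a,b$ from Proposition~\ref{p.touch} and consider the systems
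$\cA_\delta=\{A-\delta I,\ A^T-\delta I\}$, $\,\delta\ge0$. For~$\cA_\delta$, all elements
of~$\cS_a$ have norms at most~$e^{-\delta a}$. On the other hand,
$\rho(e^{bA^T}e^{bA})=\|e^{bA}\|^2=1$. Therefore,
\begin{equation}\label{eq.jump}
\tau_*(\cA_0)\ \ge\ b,\qquad\tau_*(\cA_\delta)\ \le\ a\quad\mbox{for all}\ \ \delta>0 .
\end{equation}
Fix $h\in(0,b)$. The space $\cP_A=\cP_{A^T}$ is finite-dimensional and consists of analytic
functions. So there is~$C$ such that $\int_h^\infty p^2dt\le C\int_0^hp^2dt$ for all $p\in\cP_A$.
This inequality remains true after multiplying~$p$ by the nonincreasing function~$e^{-\delta t}$.
Thus, $\int_h^\infty p^2dt\le q\int_0^\infty p^2dt$ for all $p\in\cP_{A-\delta I}$, where
$q=\frac{C}{C+1}<1$.

Suppose that~(\ref{eq.lmi}) is feasible for~$\cA_\delta$ with $\tau=b-h$. For $B\in\cA_\delta$, put
$Q_B=-(B^TP_B+P_BB)$. Then
$V_B(\bx)=\bx^TP_B\,\bx=\int_0^\infty|Q_B^{1/2}e^{tB}\bx|^2dt$, and consequently
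$$
V_{B^T}\bigl(e^{bB}\bx\bigr)\ \le\ V_B\bigl(e^{hB}\bx\bigr)\ \le\ q\,V_B(\bx).
$$
Applying this to both regimes, we get $e^{-2\delta b}=\rho(e^{bB^T}e^{bB})\le q$. This is false for
small~$\delta>0$. For such~$\delta$, we have $\tau_Q-\tau_*\ge b-a-h>T_{cut}(H)-\varepsilon-h$. It
remains to take $H=J_{d-2}$, for which $\alpha(\cA_\delta)=1+\delta$.
\eop

The jump~(\ref{eq.jump}) is an obstacle for other methods as well. By a {\em finite precision
algorithm} we mean an algorithm that can ask for a rational approximation of any entry of any
regime, with an error less than any prescribed positive number. Whatever valid answers it receives,
it must stop and return a segment that contains~$\tau_*$. Its running time is not restricted.

\begin{theorem}\label{th.alg}
{\rm 1)} Fix a rational $T>0$ and consider the finite systems all of whose regimes have cut tail
points at most~$T$. For every $l>T$, there is a finite precision algorithm that always returns a
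segment of length at most~$l$. For $l<T$, there is no such algorithm, even for two regimes
in~$\re^4$.

{\rm 2)} For systems with two regimes in~$\re^d$, $d\ge4$, and with $\alpha(\cA)\ge1$, no finite
precision algorithm can guarantee a length $l<T_{cut}(J_{d-2})=(2+o(1))\,d$.
\end{theorem}
{\tt Proof.} Let $l>T$; we may take~$l$ rational. Call a rational $a'\ge0$ a {\em lower value} if
either $a'=0$ or some product~(\ref{eq.prod}) with rational $t_i\ge a'$ has spectral radius greater
than one. Lower values do not exceed~$\tau_*$. By case~3) of Theorem~\ref{th.main} and the
continuity of the spectral radius, every positive rational $a'<\tau_*-T$ is a lower value.

Call a rational $b'>0$ an {\em upper value} if, for some~$k$, all products of~$k$ factors with
$t_i\in[b',b'+T]$ have norms less than one. By Lemmas~\ref{l.hull} and~\ref{l.jsr}, this is
equivalent to the stability with the dwell time~$b'$. Each of the two properties is witnessed by a
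strict inequality for a quantity that can be computed to any accuracy. So we can enumerate the lower
and the upper values in parallel and stop as soon as $b'-a'\le l$. Such a pair exists
because~$l>T$.

Now run any finite precision algorithm on the system~$\cA_0$ from~(\ref{eq.jump}). It asks
finitely many questions, and the same answers are valid for~$\cA_\delta$ with a small~$\delta>0$.
Hence its segment has length at least $b-a>T_{cut}(H)-\varepsilon$, provided that both systems
belong to the class considered. The choice $H=J_{d-2}$ proves~2).

To complete~1), note that $T_{cut}(A-\delta I)\le T_{cut}(A)$. Indeed, for a nonzero $p\in\cP_A$,
the function $e^{-\delta t}|p(t)|$ has no maximum point to the right of a maximum point of~$|p|$.
Take for~$H$ the positive multiple of~$J_2$ with $T_{cut}(H)=T-\varepsilon$. Then all the
systems~$\cA_\delta$ belong to the class, and $b-a>T-2\varepsilon$.
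\eop

\begin{remark}
{\em Theorem~\ref{th.alg} does not concern algorithms that use the exact values of rational
entries. We also made no attempt to optimize the lower order terms of~$\theta_d$. For a concrete
regime, the proof of Theorem~\ref{th.main}, case~2), works with any increment~$t$ such that
$\gamma_A(t)\le1/(3d^4)$.}
\end{remark}

\sect{7. Examples}

\begin{ex}\label{ex.d}
{\em Fewer than~$d$ intervals are not enough. Let $d\ge2$, let~$\Lambda$ be any diagonal matrix with
negative diagonal entries, and put
$$
A_i\ =\ \Lambda+R\,\be_{i+1}\be_i^T,\qquad i=1,\dots,d,\qquad\be_{d+1}=\be_1,\quad R>0 .
$$
Any $d-1$ of these matrices become triangular after a common cyclic renumbering of the basis. Hence
each regime has the spectrum of~$\Lambda$, and $\tau_{d-1}=0$. For a fixed~$\tau>0$, the matrix
$e^{\tau A_i}$ is nonnegative, and its entry $(i+1,i)$ is a positive multiple of~$R$. So the first
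diagonal entry of $e^{\tau A_d}\cdots e^{\tau A_1}$, and with it the spectral radius, is at
least~$cR^d$ with~$c>0$. Thus $\tau_*\ge\tau_d\to\infty$ as $R\to\infty$. The spectrum of~$\Lambda$
can be taken nonresonant, so Theorem~\ref{th.two} fails already for three regimes in~$\re^3$.}
\end{ex}

\begin{ex}\label{ex.res}
{\em With resonances, two intervals are not enough for two regimes. Define operators $P,Q$
in~$\re^6$ by
$$
P:\ \be_1\mapsto\be_2\mapsto\be_3\mapsto0,\quad\be_4\mapsto\be_5\mapsto\be_6\mapsto0;
$$
$$
Q:\ \be_2\mapsto\be_4,\quad\be_3\mapsto-\be_5,\quad\be_6\mapsto\be_1,\quad\be_1,\be_4,\be_5\mapsto0 .
$$
Put $A=P-I$ and $B=RQ-I$. All their eigenvalues are equal to~$-1$. For $W=w_0I+w_1P+w_2P^2$, the
operator~$QW$ acts on the image of~$Q$ as follows:
$$
\be_1\mapsto w_1\be_4-w_2\be_5,\qquad\be_4\mapsto w_2\be_1,\qquad\be_5\mapsto w_1\be_1 .
$$
Hence~$QW$ is nilpotent. Take $W=e^{tP}(zI-e^{tP})^{-1}$ with $z\ne1$. Since $Q^2=0$, we get
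$$
\det\bigl(zI-e^{sRQ}e^{tP}\bigr)\ =\ \det(I-sRQW)\,\det(zI-e^{tP})\ =\ (z-1)^6 .
$$
So $\rho(e^{sB}e^{tA})=e^{-s-t}$, and $\tau_2=0$ for every~$R$. On the other hand, for a
fixed~$\tau>0$,
$$
R^{-2}\,e^{\tau B}e^{2\tau A}e^{\tau B}e^{\tau A}\ \to\ \tau^2e^{-5\tau}\,Qe^{2\tau P}Qe^{\tau P}
\qquad\mbox{as}\ \ R\to\infty,
$$
and $Qe^{2\tau P}Qe^{\tau P}\be_1=\tau^3\be_1$. Therefore $\tau_*\ge\tau_4\to\infty$.}
\end{ex}

\begin{thebibliography}{99}

\bibitem{AS} T.~Ando, M.-H.~Shih, {\em Simultaneous contractibility}, SIAM J. Matrix Anal. Appl.
19 (1998), 487--498.

\bibitem{BW} M.A.~Berger, Y.~Wang, {\em Bounded semigroups of matrices}, Linear Algebra Appl.
166 (1992), 21--27.

\bibitem{BN} V.D.~Blondel, Yu.~Nesterov, {\em Computationally efficient approximations of the joint
spectral radius}, SIAM J. Matrix Anal. Appl. 27 (2005), 256--272.

\bibitem{Bo} J.~Bochi, {\em Inequalities for numerical invariants of sets of matrices}, Linear
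Algebra Appl. 368 (2003), 71--81.

\bibitem{BM} J.~Bochi, I.D.~Morris, {\em A Poincar\'e--Bendixson theorem for Bebutov shifts and
applications to switched systems}, arXiv:2601.05863 (2026).

\bibitem{Br} E.~Breuillard, {\em On the joint spectral radius}, in: Analysis at Large, Springer,
2022.

\bibitem{CCGMS} G.~Chesi, P.~Colaneri, J.C.~Geromel, R.~Middleton, R.~Shorten, {\em A
nonconservative LMI condition for stability of switched systems with guaranteed dwell time}, IEEE
Trans. Automat. Control 57 (2012), 1297--1302.

\bibitem{CGPS} Y.~Chitour, N.~Guglielmi, V.Yu.~Protasov, M.~Sigalotti, {\em Switching systems with
dwell time: computing the maximal Lyapunov exponent}, Nonlinear Anal. Hybrid Syst. 40 (2021).

\bibitem{GC} J.C.~Geromel, P.~Colaneri, {\em Stability and stabilization of continuous-time switched
linear systems}, SIAM J. Control Optim. 45 (2006), 1915--1930.

\bibitem{J} R.~Jungers, {\em The Joint Spectral Radius: Theory and Applications}, Springer, 2009.

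\bibitem{KP} R.~Kamalov, V.Yu.~Protasov, {\em The length of switching intervals of a stable linear
system}, arXiv:2209.12219 (2022).

\bibitem{Ka} \"O.~Karabacak, {\em Dwell time and average dwell time methods based on the cycle ratio
of the switching graph}, Systems Control Lett. 62 (2013), 1032--1037.

\bibitem{Mo} A.S.~Morse, {\em Supervisory control of families of linear set-point controllers.
Part~1: Exact matching}, IEEE Trans. Automat. Control 41 (1996), 1413--1431.

\bibitem{PK} V.Yu.~Protasov, R.~Kamalov, {\em How do the lengths of switching intervals influence the
stability of a dynamical system?}, Automatica 171 (2025).

\bibitem{ST} E.B.~Saff, V.~Totik, {\em Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{Sz} G.~Szeg\H{o}, {\em Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{SRW} O.~Szehr, D.~Reeb, M.M.~Wolf, {\em Spectral convergence bounds for classical and
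quantum Markov processes}, Comm. Math. Phys. 333 (2015), 565--595.

\bibitem{TA} S.~Tripathi, N.~Agarwal, {\em Stability of bimodal planar linear switched systems},
arXiv:2109.04201 (2021).

\bibitem{U} V.A.~Ufnarovskij, {\em An independence theorem and its consequences}, Mat. Sb. 128
(1985), 124--132.

\end{thebibliography}

\end{document}
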